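# A Complete and Recursive Feature Theory with Addition of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feature theory $FT$ of Backofen and Smolka is a complete and decidable first-order theory of records. We extend it by arithmetic that acts on all nodes of a possibly infinite tree at once. Nodes carry weights from an infinite field, and absent nodes weigh zero. Trees can be added and multiplied by variable weights, and quantifiers range over trees, weights and sets of paths.

Four groups of axiom schemes suffice to eliminate the quantifiers over trees. Together with the theory of the weights and the theory of the path sets they form a complete theory, which is decidable whenever these two are. In particular, the theory of real-weighted trees with arbitrary path sets is decidable. It expresses arity and update constraints and, over infinitely many features, extends $FT$ conservatively. The trees recognized by weighted automata, with the regular path sets, form an elementary submodel.

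For real weights we also classify the pointwise constraints given by parameter-free semialgebraic relations. Such a constraint preserves decidability exactly when the relation is a finite union of translates of one linear subspace, and then it is already definable.

# 1 Introduction

Feature descriptions are the logical form that records take in grammar formalisms and in logic programming. Backofen and Smolka [3] axiomatized their first-order theory $FT$. They showed that every description is equivalent to a Boolean combination of prime formulae, and concluded that $FT$ is complete and decidable.

This theorem has been extended to arity constraints [22, 2, 4], to first-class arities [24] and, as regards decidability, to updates of finite trees [12]. In these theories the only way to compare two trees to unbounded depth is to test subtrees for equality. Other comparisons can be fatal: subsumption makes the theory undecidable [16].

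Two positive results on deep comparisons are closest to our subject. Müller and Niehren [15] decide the theory of subsumption on so-called sufficiently labeled trees, by a coding into sets of paths that requires finitely many labels. Kuncak and Rinard [13] lift the relations of an arbitrary decidable structure to trees, provided the trees are finite and of equal shape.

In this paper we treat infinitely many labels, infinite trees and unequal shapes together. The labels, called weights, come from an infinite field, and the new operations on trees are addition and multiplication by a variable weight. We define a recursive set of axioms $LFT$ ("linear feature theory") and prove the following.

1. Every formula is effectively equivalent in $LFT$ to a Boolean combination of prime formulae, which have no quantifiers over trees (Theorem 8.3).
2. Adding the theory of the weights and the theory of the path sets makes $LFT$ complete. The result is decidable if and only if these two theories are (Theorem 8.4). This applies to the ordered field of reals with arbitrary sets of paths (Corollary 8.5).
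3. Over the reals, every further constraint that imposes a parameter-free semialgebraic relation at all paths is either definable already or makes the theory undecidable (Theorem 9.2).

For infinitely many features and a field of characteristic zero, $FT$ is a fragment of our theory (Proposition 6.4). Unlike [3], we find the equivalent formula by proof search and give no simplification system or complexity bound. The theory contains neither first-class arities nor a finiteness predicate, and we show that either would make it undecidable.

Several ingredients are borrowed. Weighted trees are formal power series [6], and our solved systems are linear behavioural differential equations in the sense of Rutten [19]. The convention that an unlabeled subtree is absent, and the use of Rabin's theorem on reversed paths, follow [15]. Without weight and set variables the trees form a module, to which the classical elimination theory applies [5, 10]. Vector spaces with variable scalars but without operators are treated in [14]. Proving relative completeness with ultrapowers goes back to Ax and Kochen [1], and our prime formulae resemble the bounded formulae of [8]. The step that lets us combine variable scalars, cyclic equations and sets is the dimension argument of Lemma 8.1.

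## 1.1 Linear Feature Descriptions

We write $x.f$ for the subtree of $x$ at the feature $f$, and $x\backslash f$ for $x$ with this subtree deleted. The weight of the root is $\mathrm{wt}(x)$, and $e$ is the single node of weight 1. The description

$$\exists\lambda\,(\lambda>0\;\wedge\;x.\mathit{total}=x.\mathit{home}+\lambda\,(x.\mathit{abroad}))$$

says that one account is the sum of two others at some exchange rate. The equation concerns all entries at all depths, and the summands need not have the same entries.

Arity and update constraints become equations. The formula $x\backslash f\backslash g=\mathrm{wt}(x)\,e$ says that $x$ has no features other than $f$ and $g$. The formula $y\backslash f=x\backslash f\wedge y.f=z$ says that $y$ results from $x$ by storing $z$ at $f$.

The principal axiom scheme asserts that certain systems of equations, which may be cyclic, have unique solutions. One instance is

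$$\forall\lambda,y\;\exists!x\;(x\backslash f\backslash g=e\;\wedge\;x.f=\lambda x+y\;\wedge\;x.g=x).$$

## 1.2 Weighted Feature Trees

A weighted feature tree assigns a weight to every path. A feature is undefined where it leads to the zero tree. An ordinary feature tree becomes a weighted tree if we name its sorts $1,2,3,\dots$ and give weight 0 to the paths outside its domain.

A set $X$ of paths has a characteristic tree $\chi(X)$, with weight 1 on $X$ and 0 elsewhere. The trees whose weights lie in $\{0,\dots,k\}$ are the sums $\sum_{i=1}^k i\,\chi(X_i)$ with disjoint $X_i$. Every pointwise relation between such trees, including subsumption, can therefore be expressed.

Trees with finitely many subtrees no longer suffice for a model: over the reals, none of them solves $\mathrm{wt}(x)=1\wedge x.f=2x$. Their place is taken by the trees recognized by finite weighted automata.

## 1.3 Organization of the Paper

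Sections 2 and 3 fix the language and the axioms. Section 4 reduces quantifier elimination to two properties of partial maps between models. Section 5 draws first consequences from the axioms, and Section 6 constructs the standard models. The two properties are proved in Sections 7 and 8, which yields the main theorems. Section 9 determines which pointwise constraints can be added.

# 2 Preliminaries

Let FEA be a nonempty recursive alphabet of **features**, finite or infinite. A **path** is a word over FEA, and $\varepsilon$ is the empty path. The letter $F$ always denotes a finite nonempty set of features.

Our structures have three domains.

- **Weights** ($\lambda,\mu,\nu$) carry the ring operations.
- **Sets** ($X,Y$) carry constants $\emptyset$ and $E$, the operations $\cup,\cap,-$, and unary operations $X.f$ and $X\backslash f$ for every feature $f$. The intended value of $E$ is $\{\varepsilon\}$.
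- **Trees** ($x,y,z$) carry $0$, $+$, multiplication $\lambda x$ by a weight, and unary operations $x.f$ and $x\backslash f$ for every feature $f$.

There are also functions $\mathrm{wt}$ from trees to weights and $\chi$ from sets to trees. We allow any recursive collection of further symbols that concern only weights or only sets, for instance an order on the weights. A **weight formula** mentions only weights, and a **set formula** only sets.

We abbreviate $\chi(E)$ by $e$, iterated selection along a path $p$ by $x.p$, and successive deletion of all features in $F$ by $x\backslash F$. A formula is **over $F$** if the tree operations $.f$ and $\backslash f$ occur in it only with $f\in F$.

We use the following facts of model theory [9].

**(M1)** Elementarily equivalent structures have isomorphic ultrapowers (Keisler–Shelah).

**(M2)** In a countable signature, an ultrapower by a nonprincipal ultrafilter on $\mathbb N$ is $\aleph_1$-saturated. In an $\aleph_1$-saturated structure, every finitely satisfiable countable set of formulae with parameters is satisfiable, even if it has infinitely many variables.

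**(M3)** Let $\phi(\bar y)$ be a formula and $\Delta$ a nonempty set of formulae with free variables among $\bar y$. Suppose that any two tuples in models of a theory that agree on $\Delta$ also agree on $\phi$. Then $\phi$ is equivalent in that theory to a Boolean combination of members of $\Delta$.

Angle brackets denote linear span. A family is **independent modulo** a subspace $A$ if its image in the quotient by $A$ is linearly independent.

# 3 The Axioms

All axioms are universally closed. The first group describes the linear structure.

*(Ax1)* The weights form an infinite field, the trees form a vector space over it, and the maps $\mathrm{wt}(x)$, $x.f$ and $x\backslash f$ are linear in $x$.

The second group describes records.

*(Ax2)* For all features $f$ and all $g\neq f$:

$$(x\backslash f).f=0,\qquad (x\backslash f).g=x.g,\qquad x\backslash f\backslash g=x\backslash g\backslash f,$$
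$$x.f=0\rightarrow x\backslash f=x,\qquad \mathrm{wt}(x\backslash f)=\mathrm{wt}(x),\qquad e.f=0.$$

If FEA is finite, we add $x\backslash\mathrm{FEA}=\mathrm{wt}(x)\,e$.

The third group connects sets with trees.

*(Ax3)* Under $\emptyset,\cup,\cap,-$ the sets form a generalized Boolean algebra (a greatest element is not required). Moreover:

- $\chi(X.f)=\chi(X).f$ and $\chi(X\backslash f)=\chi(X)\backslash f$;
- $\mathrm{wt}(\chi(X))$ is 1 if $E\subseteq X$, and 0 otherwise;
- if $X\cap Y=\emptyset$, then $\chi(X\cup Y)=\chi(X)+\chi(Y)$ and $X.f\cap Y.f=\emptyset$;
- for each $n$, the characteristic trees of $n$ disjoint nonempty sets are linearly independent.

A **solved system** for $x_1,\dots,x_n$ is a formula

$$\bigwedge_{i=1}^n\Big(x_i\backslash F=u_i\backslash F\;\wedge\;\bigwedge_{f\in F}x_i.f=\sum_{j=1}^n\lambda_{ifj}\,x_j+y_{if}\Big).$$

The variables $u_i$, $y_{if}$ and $\lambda_{ifj}$ are its **parameters**.

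*(Ax4)* Every solved system has exactly one solution for all values of its parameters.

The theory $LFT$ consists of (Ax1)–(Ax4).

Call a tree $u$ an **$F$-head** if $u.f=0$ for all $f\in F$. By (Ax2), the map $x\mapsto x\backslash F$ is a linear projection onto the $F$-heads, and it preserves $\mathrm{wt}$. The tree $e$ is an $F$-head of weight 1.

# 4 Outline of the Completeness Proof

Let $\mathcal M$ be a model of $LFT$. We write $K$, $B$ and $V$ for its weights, sets and trees, and $S$ for the span of all characteristic trees. For a second model $\mathcal M'$ we use primes. The **base** of $\mathcal M$ is the reduct $(K,B)$. No symbol of the base connects its two domains. Hence two bases are elementarily equivalent as soon as their components are, and the same holds with added constants.

By (Ax3), $S$ is closed under selection and deletion. A subspace $A\subseteq V$ is **small** if $S\subseteq A$ and $A/S$ has at most countable dimension. It is **$F$-closed** if it is closed under $\backslash F$ and under $.f$ for $f\in F$.

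Two models are **matched** if they are $\aleph_1$-saturated and have the same base. An **$F$-map** between matched models is a linear bijection $\varphi:A\to A'$ between small $F$-closed subspaces such that

$$\varphi(\chi(X))=\chi'(X),\quad \mathrm{wt}'(\varphi a)=\mathrm{wt}(a),\quad \varphi(a.f)=(\varphi a).f,\quad \varphi(a\backslash F)=(\varphi a)\backslash F$$

for all $X\in B$, $a\in A$ and $f\in F$. We let $\varphi$ act as the identity on the base.

**Lemma 4.1** *Suppose we have a recursive class of formulae, called prime and including $\top$, such that the following hold for every $F$.*

1. *If tuples $\bar a$ and $\bar a'$ in two models of $LFT$ satisfy the same prime formulae, then, up to isomorphism, the models have matched elementary extensions with an $F$-map sending $\bar a$ to $\bar a'$.*
2. *Every $F$-map between matched models extends to an $F$-map whose domain contains any prescribed tree.*

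*Then $F$-maps preserve all formulae over $F$. Moreover, for every formula one can compute an $LFT$-equivalent Boolean combination of prime formulae without new free variables.*

**Proof.** For $f\in F$, (Ax2) and the uniqueness in (Ax4) show that $y=x\backslash f$ is equivalent to

$$y\backslash F=x\backslash F\;\wedge\;y.f=0\;\wedge\bigwedge_{g\in F,\;g\ne f}y.g=x.g.$$

So a formula over $F$ can be rewritten to use deletion on trees only through the single operation $\backslash F$. In this reduced signature an $F$-map is an isomorphism between substructures. Assumption (2), applied to $F$-maps and to their inverses, says that they form a back-and-forth system. By induction on formulae they preserve all formulae over $F$.

Every formula is over some $F$. By (1), tuples that agree on the prime formulae therefore agree on all formulae, and (M3) gives the required Boolean combination. Since $LFT$ is recursive, we find one by enumerating proofs. □

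# 5 Solved Systems

In this section we use solved systems to produce many trees outside $S$. We first describe $S$ itself. The **cells** of sets $X_1,\dots,X_n$ are the sets $Y_I=\bigcap_{i\in I}X_i-\bigcup_{i\notin I}X_i$ for nonempty $I\subseteq\{1,\dots,n\}$.

**Proposition 5.1** *In a model of $LFT$, $\sum_i\lambda_i\chi(X_i)=0$ holds if and only if $\sum_{i\in I}\lambda_i=0$ for every nonempty cell $Y_I$. For matched models, $\chi(X)\mapsto\chi'(X)$ extends to an $F$-map $S\to S'$.*

**Proof.** Each $X_i$ is the disjoint union of the cells $Y_I$ with $i\in I$. Hence the given sum equals $\sum_I(\sum_{i\in I}\lambda_i)\chi(Y_I)$, and the first claim follows from (Ax3).

The linear relations among characteristic trees thus depend only on the base. This gives a linear bijection $S\to S'$, which is an $F$-map by the first two items of (Ax3). □

Fix a feature $f$. For every weight $\lambda$, let $\gamma_\lambda$ be the solution of $x\backslash f=e\wedge x.f=\lambda x$. Its weight is 1, so it is nonzero.

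**Proposition 5.2** *The trees $\gamma_\lambda$, where $\lambda$ is neither zero nor a root of unity, are independent modulo $S$. In an $\aleph_1$-saturated model there are uncountably many of them.*

**Proof.** Suppose $\lambda\ne0$ and $\gamma_\lambda\in S$. Write $\gamma_\lambda=\sum_{i=1}^n\mu_i\chi(X_i)$ with $n\ge1$, nonzero $\mu_i$ and disjoint nonempty $X_i$. Then

$$\sum_j\mu_j\chi(X_j.f)-\sum_i\lambda\mu_i\chi(X_i)=0,$$

and the sets $X_j.f$ are disjoint as well. Apply Proposition 5.1 to a nonempty cell of these $2n$ sets inside $X_i$. Since $\lambda\mu_i\ne0$, we obtain $\lambda\mu_i=\mu_j$ for some $j$. So multiplication by $\lambda$ preserves a finite nonempty set of nonzero weights, and $\lambda$ is a root of unity.

For the weights in the statement, the images of the $\gamma_\lambda$ in $V/S$ are therefore nonzero eigenvectors of $.f$ with distinct eigenvalues. Hence they are independent. Finally, an $\aleph_1$-saturated infinite field is uncountable and has only countably many roots of unity. □

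**Proposition 5.3** *Let $A$ be a small subspace of an $\aleph_1$-saturated model of $LFT$.*

1. *For every feature $f$ and all $m,n\geq 0$ there are trees $z_1,\dots,z_m$ such that the trees $z_k.f^l$ $(1\le k\le m,\ 0\le l\le n)$ are independent modulo $A$.*
2. *If $F\ne\mathrm{FEA}$, there are $F$-heads outside $A$ of every weight.*

**Proof.** 1. By Proposition 5.2, the $\gamma_\lambda$ span a space of infinite dimension modulo $A$. Choose weights $\lambda_{kj}$ $(1\le k\le m,\ 0\le j\le n)$ such that the $\gamma_{\lambda_{kj}}$ are independent modulo $A$. Put $z_k=\sum_j\gamma_{\lambda_{kj}}$. Then $z_k.f^l=\sum_j\lambda_{kj}^l\gamma_{\lambda_{kj}}$, and for each $k$ the coefficients form an invertible Vandermonde matrix.

2. Take a feature $g\notin F$. By (Ax4) for $F\cup\{g\}$, every tree has the form $u.g$ with $u$ an $F$-head. If all $F$-heads were in $A$, we would have $V=A.g$. Since $S.g\subseteq S$, the dimension of $V/S$ would then be countable, contrary to Proposition 5.2. So some $F$-head lies outside $A$. Adding a multiple of $e\in S$ adjusts its weight. □

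# 6 Weighted Trees and Recognizable Trees

Let $K$ be an infinite field, possibly with further structure. A **weighted tree** is a function $\sigma:\mathrm{FEA}^\star\to K$. Addition and multiplication by weights are pointwise, and

$$\mathrm{wt}(\sigma)=\sigma(\varepsilon),\qquad(\sigma.f)(p)=\sigma(fp),\qquad(\sigma\backslash f)(p)=\begin{cases}0&\text{if $p$ begins with $f$,}\\ \sigma(p)&\text{otherwise.}\end{cases}$$

For a set $X$ of paths, let $X.f=\{p\mid fp\in X\}$, and let $X\backslash f$ consist of the paths in $X$ that do not begin with $f$. A **set algebra** is a family of sets of paths that contains $\emptyset$ and $E=\{\varepsilon\}$ and is closed under these operations and under $\cup,\cap,-$. It may carry further structure. We single out three set algebras without further structure:

- $B_0=\{\emptyset,\{\varepsilon\}\}$, which amounts to having no set variables;
- $\mathcal P$, consisting of all sets of paths;
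- $\mathit{Reg}$, consisting of the **regular** sets, those accepted by a deterministic finite automaton in which all but finitely many features have the same transitions.

Regular sets have the usual closure properties, since almost all features can be treated as one letter.

The structure $\mathcal T(K,B)$ consists of $K$, the set algebra $B$ and all weighted trees, where $\chi(X)$ is the characteristic function of $X$.

A tree is **recognizable** if it lies in a finite-dimensional space of trees that is closed under all selections and on which all but finitely many selections coincide. For $B\subseteq\mathit{Reg}$, let $\mathcal R(K,B)$ be the restriction of $\mathcal T(K,B)$ to recognizable trees.

**Theorem 6.1** *The structures $\mathcal T(K,B)$ and, for $B\subseteq\mathit{Reg}$, the structures $\mathcal R(K,B)$ are models of $LFT$.*

**Proof.** In $\mathcal T(K,B)$, (Ax1)–(Ax3) hold by inspection. A solved system says that $x_i(p)=u_i(p)$ if $p$ does not begin with a feature in $F$, and that

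$$x_i(fp)=\sum_j\lambda_{ifj}\,x_j(p)+y_{if}(p)\qquad(f\in F).$$

This defines the $x_i$ uniquely by recursion on the length of paths.

The characteristic tree of a regular set is recognizable, as witnessed by the span of its finitely many subtrees. A sum of two witnessing spaces is a witnessing space. If $U$ witnesses $\sigma$, then $U+\langle\sigma\backslash f\rangle$ witnesses $\sigma\backslash f$. So $\mathcal R(K,B)$ is a substructure, and it inherits (Ax1)–(Ax3) and the uniqueness in (Ax4).

If $U$ witnesses all tree parameters of a solved system, then $U+\langle x_1,\dots,x_n\rangle$ witnesses its solution, because $x_i.g=u_i.g$ for $g\notin F$. □

The next fact is familiar from the theory of rational series [6].

**Proposition 6.2** *A recognizable tree with finitely many values is a linear combination of characteristic trees of regular sets.*

**Proof.** Let $U$ witness that $\sigma$ is recognizable. As $U$ has finite dimension, its members are determined by their values on some finite set of paths. Hence $\sigma$ has only finitely many subtrees $\sigma.p$. They are the states of a deterministic automaton in which almost all features act alike. With the states of weight $\lambda$ as final states, it accepts $\sigma^{-1}(\lambda)$. □

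For the set algebras we need three results on monadic second-order (MSO) logic.

- The MSO theory of the tree of words over a finite or countable alphabet, with its successor functions, is decidable [17].
- Over a finite alphabet, an MSO formula with regular set parameters that has a solution in this tree has a regular solution [18].
- For every MSO sentence in a finite relational signature there are $r$ and $m$ such that its truth in a disjoint union depends only on how many components, counted up to $m$, have each of the finitely many MSO theories of quantifier rank $r$ [21].

**Proposition 6.3** *The theory of $\mathcal P$ is decidable, and $\mathit{Reg}$ is an elementary substructure of $\mathcal P$.*

**Proof.** Reversing all paths turns $p\mapsto fp$ into a successor function, and set formulae into MSO formulae. This gives decidability.

For the second claim we apply the Tarski–Vaught test. Let $\psi(Y)$ be a set formula with regular parameters and with a solution $Y$ in $\mathcal P$. Let $F$ contain the features in $\psi$. Then $\psi$ is an MSO formula about the graph on $\mathrm{FEA}^\star$ with $f$-edges $p\to fp$ for $f\in F$ and with $\varepsilon$ marked.

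The components of this graph are the sets $F^\star u$, where $u$ does not begin with a feature in $F$. By reversal, each is a copy of the tree of words over $F$. Call $\{q\in F^\star\mid qu\in X\}$ the trace of $X$ at $u$.

Classify the paths $u$ by their action on the automata for the parameters, putting $\varepsilon$ in a class of its own. There are finitely many classes, all regular. On each class the traces of the parameters are constant and regular.

Take $r$ and $m$ for $\psi$, and consider the rank-$r$ theories of the components expanded by the parameters and by $Y$. In each infinite class keep $m$ components of every theory, or all of them if there are fewer. On the other components of the class give $Y$ one fixed trace, taken from a component whose theory occurs infinitely often in that class. The counts up to $m$ are unchanged.

Now $Y$ has finitely many traces, and its trace is constant on each class with finitely many exceptions. Within each class, replace each trace by a regular one that gives the same theory. The resulting solution of $\psi$ is a finite union of concatenations of regular sets, hence regular. □

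We now recover $FT$. Let FEA be infinite, let $K$ have characteristic zero, and take the positive integers as sorts. Translate a formula of $FT$ by restricting its variables to nonzero trees, reading $xfy$ as $x.f=y$, and reading $Ax$ as $\mathrm{wt}(x)=A$.

**Proposition 6.4** *Under these assumptions, a sentence follows from $FT$ if and only if its translation holds in $\mathcal T(K,B)$. On ordinary feature trees, every formula of $FT$ has the same truth value as its translation.*

**Proof.** The nonzero trees clearly have functional features and disjoint sorts. The remaining scheme of $FT$ requires the constrained variables $x_i$ of a solved clause to have a solution for all values of the other variables.

Let $F$ contain the features of the clause. Prescribe $x_i\backslash F=Ae$ if the clause contains $Ax_i$, and $x_i\backslash F=e$ if it gives $x_i$ no sort. For $f\in F$, prescribe $x_i.f=y$ if the clause contains $x_ify$, and $x_i.f=0$ otherwise. The solution given by (Ax4) consists of nonzero trees and satisfies the clause. So the nonzero trees form a model of $FT$, and the first claim follows because $FT$ is complete [3, Corollary 8.9].

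In $FT$ every formula is equivalent to a Boolean combination of path constraints, which state that given paths lead to a given sort or to a common value [3, Theorem 8.8 and Proposition 7.7]. These constraints concern only subtrees of their arguments, which gives the second claim. □

# 7 Prime Formulae

A **prime formula** is a formula

$$\exists\bar\lambda\,\exists\bar X\,(\alpha\wedge\beta\wedge\delta),$$

where $\alpha$ is a weight formula, $\beta$ is a set formula, and $\delta$ is a conjunction of equations between tree terms. Any part may be empty. No tree variable is quantified.

For tree terms $t_1,\dots,t_m$ and each $n$, the formula

$$\exists\bar\mu\,\exists\bar\nu\,\exists\bar X\,\Big(\bigvee_k\mu_k\ne0\;\wedge\;\sum_{k=1}^m\mu_kt_k=\sum_{l=1}^n\nu_l\chi(X_l)\Big)\tag{1}$$

is prime. Independence modulo $S$ means that all these formulae fail. In particular, it persists in elementary extensions.

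Fix $F$, variables $\bar y$ from any of the domains, and values $\bar a$ for them in a model $\mathcal M$. Let $(t_j)_{j\in J}$ list the terms $y.p$ and $(y.p)\backslash F$, where $y$ is a tree variable in $\bar y$ and $p\in F^\star$. By (Ax2), applying $\backslash F$ or $.f$ with $f\in F$ to one of these terms yields another of them or 0. So $S+\langle t_j(\bar a):j\in J\rangle$ is small and $F$-closed.

Choose $I\subseteq J$ such that the $t_i(\bar a)$ with $i\in I$ form a basis of this space modulo $S$. For every $j\in J$ choose equations with finite sums that hold at $\bar a$:

$$t_j=\sum_{i\in I}\lambda_{ji}t_i+\sum_k\mu_{jk}\chi(X_{jk}),\qquad\mathrm{wt}(t_j)\,e=\nu_j\,e.\tag{2}$$

Let $\bar c$ be the countable sequence of weights and sets chosen here, and let $\bar v$ be variables for them. Let $\Gamma(\bar y,\bar v)$ consist of the equations (2), written with $\bar v$, and of all weight formulae and set formulae true of $(\bar a,\bar c)$. We call $(I,\Gamma)$ an **$F$-presentation** of $\bar a$.

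**Lemma 7.1** *Let $(I,\Gamma)$ be an $F$-presentation of $\bar a$ in $\mathcal M$, and let $\bar a'$ be a tuple in a model $\mathcal M'$ such that*

1. *$\Gamma(\bar a',\bar v)$ is finitely satisfiable in $\mathcal M'$, and*
2. *the trees $t_i(\bar a')$ with $i\in I$ are independent modulo $S'$.*

*Then, up to isomorphism, the models have matched elementary extensions with an $F$-map sending $\bar a$ to $\bar a'$.*

**Proof.** By compactness, we may pass to an elementary extension of $\mathcal M'$ in which some $\bar c'$ satisfies $\Gamma(\bar a',\bar v)$. Expand the first base by constants for $\bar c$ and for the weights and sets in $\bar a$, and the second base correspondingly. By the definition of $\Gamma$, the expansions are elementarily equivalent.

By (M1), the two models have ultrapowers whose expanded bases are isomorphic. A further ultrapower of both, by one nonprincipal ultrafilter on $\mathbb N$, keeps the bases isomorphic and makes the models $\aleph_1$-saturated. Identify the bases. The models are now matched, $\bar c=\bar c'$, and $\bar a$ and $\bar a'$ have the same weight and set components.

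In these models put $A=S+\langle t_j(\bar a):j\in J\rangle$ and $A'=S'+\langle t_j(\bar a'):j\in J\rangle$. The families indexed by $I$ are still independent modulo $S$ and $S'$. By (2) they are bases of $A/S$ and $A'/S'$. So the map of Proposition 5.1 extends to a linear bijection $\varphi:A\to A'$ with $\varphi(t_i(\bar a))=t_i(\bar a')$ for $i\in I$.

The equations (2) show that $\varphi(t_j(\bar a))=t_j(\bar a')$ for all $j\in J$, and that $\varphi$ preserves weights. The operations $.f$ and $\backslash F$ act on the terms $t_j$ by the same rules in both models. Hence $\varphi$ is an $F$-map, and it sends $\bar a$ to $\bar a'$. □

**Proposition 7.2** *The prime formulae satisfy requirement (1) of Lemma 4.1.*

**Proof.** Let $\bar a$ and $\bar a'$ satisfy the same prime formulae, and take an $F$-presentation of $\bar a$. A finite conjunction from $\Gamma$, with its variables from $\bar v$ existentially quantified, is prime and true of $\bar a$. It is therefore true of $\bar a'$. The formulae (1) for distinct terms indexed by $I$ fail at $\bar a$, hence at $\bar a'$. So Lemma 7.1 applies. □

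# 8 Quantifier Elimination

It remains to extend $F$-maps. Equations can be transferred from one model to the other by (Ax4). The difficulty is to avoid new linear dependencies, since the unknowns may depend cyclically on one another and a dependency may have arbitrary coefficients. The next lemma does this for finitely many equations.

**Lemma 8.1** *Let $\varphi:A\to A'$ be an $F$-map between matched models, and let $c_1,\dots,c_{n+m}$ be independent modulo $A$. Put*

$$D=A+\langle c_1,\dots,c_n\rangle,\qquad D^+=A+\langle c_1,\dots,c_{n+m}\rangle.$$

*Suppose $c_i\backslash F\in A$ and $c_i.f\in D^+$ for all $i\le n$ and $f\in F$. Then $\varphi$ extends to an injective linear map $\psi:D^+\to V'$ such that*

$$\psi(d.f)=\psi(d).f,\qquad\psi(d\backslash F)=\psi(d)\backslash F\qquad(d\in D,\ f\in F).\tag{3}$$

**Proof.** For $i\le n$ and $f\in F$ write

$$c_i.f=\sum_{j\le n}\lambda_{ifj}c_j+\sum_{k\le m}\mu_{ifk}c_{n+k}+a_{if},\qquad a_{if}\in A.$$

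Fix $g\in F$. By Proposition 5.3, choose $z_1,\dots,z_m\in V'$ such that the trees $z_k.g^l$ with $0\le l\le n$ are independent modulo $A'$. The trees $\varphi(c_i\backslash F)$ are $F$-heads, so (Ax4) gives $x_1,\dots,x_n\in V'$ with

$$x_i\backslash F=\varphi(c_i\backslash F),\qquad x_i.f=\sum_{j\le n}\lambda_{ifj}x_j+\sum_{k\le m}\mu_{ifk}z_k+\varphi(a_{if}).$$

Extend $\varphi$ linearly by $\psi(c_i)=x_i$ and $\psi(c_{n+k})=z_k$. Then (3) holds. Let $N$ be the kernel of $\psi$.

*Part I: $N\subseteq D$.* Put $P=\psi(D)=A'+\langle x_1,\dots,x_n\rangle$. Let $Z_l$ be the span of the trees $z_k.g^j$ with $j<l$. We have $P.g\subseteq P+Z_1$ and $Z_l.g\subseteq Z_{l+1}$. By induction,

$$P.g^l\subseteq P+Z_l.$$

If $N\not\subseteq D$, some nontrivial linear combination $t$ of $z_1,\dots,z_m$ lies in $P$. For $l=0,\dots,n$ we can then choose $r_l\in Z_l$ with $t.g^l-r_l\in P$.

These $n+1$ trees are independent modulo $A'$. Indeed, expand a nontrivial combination of them in terms of the $z_k.g^j$. If $l$ is the largest index that occurs in the combination, some $z_k.g^l$ receives a nonzero coefficient. But $P/A'$ has dimension at most $n$, a contradiction.

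*Part II: $N=0$.* Since $\varphi$ is injective, $N\cap A=0$, so $N$ has finite dimension. Let $d\in N$. By Part I we may apply (3) to $d$. This gives $d.f\in N$ for $f\in F$, and $d\backslash F\in N\cap A=0$.

If $N\neq0$, a basis $d_1,\dots,d_r$ of $N$ therefore satisfies a solved system

$$d_i\backslash F=0,\qquad d_i.f=\sum_j\nu_{ifj}d_j\qquad(f\in F).$$

The zero tuple satisfies the same system, contrary to the uniqueness in (Ax4). □

**Lemma 8.2** *Let $\varphi:A\to A'$ be an $F$-map between matched models, and let $a\in V$. Then $\varphi$ extends to an $F$-map whose domain contains $a$.*

**Proof.** First suppose that $a$ is an $F$-head outside $A$. Then $F\ne\mathrm{FEA}$, since otherwise $a=\mathrm{wt}(a)e\in S$. Proposition 5.3 gives an $F$-head $a'\notin A'$ of the same weight, and $a\mapsto a'$ extends $\varphi$ to an $F$-map on $A+\langle a\rangle$.

Now let $a$ be arbitrary. The union of a countable chain of $F$-maps is an $F$-map. By repeating the first step we may thus assume that $A$ contains $(a.p)\backslash F$ for all $p\in F^\star$. The space $C=A+\langle a.p:p\in F^\star\rangle$ is small and $F$-closed, and $c\backslash F\in A$ for all $c\in C$.

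Choose an at most countable basis $(c_i)$ of $C$ modulo $A$. For $f\in F$ write $c_i.f=\sum_j\lambda_{ifj}c_j+a_{if}$, with finite sums and $a_{if}\in A$. Consider the following conditions on trees $x_i\in V'$:

1. $x_i\backslash F=\varphi(c_i\backslash F)$ and $x_i.f=\sum_j\lambda_{ifj}x_j+\varphi(a_{if})$ for all $i$ and all $f\in F$;
2. the $x_i$ are independent modulo $A'$.

Condition 2 says that the $x_i$, together with a fixed countable basis of $A'$ modulo $S'$, are independent modulo $S'$. It is expressed by countably many negated formulae of the form (1). So the conditions form a countable set of formulae with parameters.

A finite subset contains equations for finitely many indices, say $1,\dots,n$, and mentions finitely many further variables, say $x_{n+1},\dots,x_{n+m}$. Enlarging it, we may assume that it contains all equations for the first $n$ indices. Lemma 8.1 then gives a map $\psi$, and $x_i=\psi(c_i)$ satisfies the subset. By (M2), all conditions can be satisfied simultaneously.

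For such a solution, $c_i\mapsto x_i$ extends $\varphi$ to an injective linear map on $C$ that commutes with $\backslash F$ and with $.f$ for $f\in F$. Its image is small and $F$-closed. It preserves weights because $\mathrm{wt}(c)=\mathrm{wt}(c\backslash F)$ and $c\backslash F\in A$. Hence it is an $F$-map. □

**Theorem 8.3** *Every formula can be effectively transformed into an $LFT$-equivalent Boolean combination of prime formulae without new free variables.*

**Proof.** Proposition 7.2 and Lemma 8.2 establish the requirements of Lemma 4.1. □

If $(K,B)$ is the base of a model of $LFT$, let $LFT(K,B)$ consist of $LFT$, the weight sentences true in $K$, and the set sentences true in $B$.

**Theorem 8.4** *The theory $LFT(K,B)$ is complete. It is decidable if and only if the theories of $K$ and of $B$ are decidable.*

**Proof.** Take two models of $LFT(K,B)$. In an $F$-presentation of the empty tuple, $I$ is empty and $\Gamma$ consists of weight sentences and set sentences. So Lemma 7.1 yields an $F$-map between elementary extensions. By Lemma 4.1 the models satisfy the same sentences over $F$, and $F$ is arbitrary.

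If the theories of $K$ and $B$ are decidable, then $LFT(K,B)$ is complete and recursively axiomatized, hence decidable. The converse is immediate. □

**Corollary 8.5** *Let $K$ be an infinite field, possibly with further structure. Then $LFT(K,\mathcal P)$ axiomatizes the theory of $\mathcal T(K,\mathcal P)$, and $\mathcal R(K,\mathit{Reg})$ is an elementary substructure of $\mathcal T(K,\mathcal P)$. This theory is decidable whenever that of $K$ is, in particular for the ordered field of reals.*

**Proof.** The axiomatization and decidability follow from Theorems 6.1 and 8.4, Proposition 6.3, and Tarski's decision method for the reals [23].

Let $\bar a$ be a tuple in $\mathcal R(K,\mathit{Reg})$, with an $F$-presentation $(I,\Gamma)$ and witnesses $\bar c$. By Proposition 6.3, $\Gamma(\bar a,\bar c)$ also holds in $\mathcal T(K,\mathcal P)$.

Suppose a linear combination of the $t_i(\bar a)$, $i\in I$, lies in the span of all characteristic trees. It is recognizable and has finitely many values. By Proposition 6.2 it lies in the span of the regular characteristic trees, so its coefficients vanish. Lemmas 7.1 and 4.1 now show that $\bar a$ satisfies the same formulae over $F$ in both structures. □

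Without set variables the axioms become fully explicit. The theory of $\mathcal T(\mathbb R,B_0)$ is axiomatized by $LFT$, the axioms of real closed ordered fields, and the sentence $\forall X\,(X=\emptyset\vee X=E)$.

# 9 Pointwise Constraints

The **lift** of a relation $R\subseteq K^n$ is the relation on trees given by

$$\widehat R(\sigma_1,\dots,\sigma_n)\iff(\sigma_1(p),\dots,\sigma_n(p))\in R\ \text{ for every path }p.$$

We determine which semialgebraic relations over the reals can be lifted without losing decidability. For the negative part we use a standard consequence of Trakhtenbrot's theorem. That theorem states that no recursive set of sentences about one binary relation contains all valid sentences and excludes all sentences that fail in some finite structure [7].

**Lemma 9.1** *Suppose a structure has a definable set of tuples with a definable equivalence relation that has infinitely many classes. Suppose also that one formula defines, for suitable values of its parameters, every finite binary relation on these classes. Then the theory of the structure is undecidable.*

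**Proof.** Given a sentence $\theta$ about one binary relation, let $\theta^*$ say the following: whenever two choices of parameters define relations $\rho_1,\rho_2$ that respect the equivalence, and the set of classes $a$ with $\rho_1(a,a)$ is nonempty, the restriction of $\rho_2$ to this set satisfies $\theta$.

If $\theta$ is valid, then $\theta^*$ is true. If $\theta$ fails in a finite structure, then $\theta^*$ is false. So the truth of $\theta^*$ cannot be decided. □

**Theorem 9.2** *Let $R\subseteq\mathbb R^n$ be definable without parameters in the ordered field of reals. The following are equivalent.*

1. *$R$ is a finite, possibly empty, union of translates of one linear subspace.*
2. *$\widehat R$ is definable without parameters in $\mathcal T(\mathbb R,\mathcal P)$.*
3. *The expansion of $\mathcal T(\mathbb R,\mathcal P)$ by $\widehat R$ has a decidable theory.*
4. *The expansion of $\mathcal T(\mathbb R,B_0)$ by $\widehat R$ has a decidable theory.*

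**Proof.** We use the fact that definable subsets of $\mathbb R$ are finite unions of points and intervals [23]. Let $H=\{v\mid R+v=R\}$. This is a definable group, and $R$ is a union of cosets of $H$. For $v\in H$, the definable group $\{\lambda\mid\lambda v\in H\}$ contains $\mathbb Z$. It therefore contains an interval and equals $\mathbb R$. So $H$ is a linear subspace, and (1) holds exactly when $R$ consists of finitely many cosets of $H$.

(1) ⇒ (2). Let $m$ be the number of cosets. Then $\widehat R(\bar x)$ holds if and only if

$$\bar x=\sum_{j=1}^ma_j\,\chi(X_j)+\sum_{k=1}^nh_k\,z_k$$

for some vectors $a_j\in R$ and $h_k\in H$, some trees $z_k$, and some disjoint sets $X_j$ that cover all paths. This is a formula of our language.

(2) ⇒ (3) follows from Corollary 8.5. For (3) ⇒ (4), restrict the set variables to subsets of $E$.

(4) ⇒ (1). Suppose $R$ contains infinitely many cosets of $H$. We work in the expansion of $\mathcal T(\mathbb R,B_0)$, using the tree $\mathbf 1$ of constant weight 1 as a parameter.

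*Part I: defining the paths.* Let

$$C=\{\lambda\mid a+\lambda(b-a)\in R\text{ for all }a,b\in R\}.$$

This definable set contains 0 and 1. With $\lambda,\mu,\nu$ it contains $\mu+\lambda(\nu-\mu)$. In particular it is closed under products and under $\lambda\mapsto1-\lambda$.

We claim that $C\subseteq[0,1]$. Otherwise $C$ contains some $\lambda>1$ and all its powers, hence all sufficiently large reals. Every real $\tau$ equals $\mu+\lambda(\nu-\mu)$ with $\mu=(\lambda\nu-\tau)/(\lambda-1)$, and $\mu$ and $\nu$ both lie in $C$ when $\nu$ is large. So $C=\mathbb R$, and $R$ is an affine subspace, contrary to assumption.

The lift of $C$ is definable, since $\widehat C(x)$ holds if and only if $\widehat R(a\mathbf 1+(b-a)x)$ for all $a,b\in R$. Let $Q$ consist of the members of $\widehat C$ that are not of the form $\lambda y+(1-\lambda)z$ with $0<\lambda<1$ and distinct $y,z\in\widehat C$.

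Since $\{0,1\}\subseteq C\subseteq[0,1]$, every tree with values in $\{0,1\}$ belongs to $Q$. If $x\in\widehat C$ has $0<x(p)<1$, changing this one value to 1 and to 0 shows that $x\notin Q$. Thus $Q$ is the set of all trees with values in $\{0,1\}$. The characteristic trees $d_p$ of single paths $p$ are definable as the nonzero members of $Q$ that are not sums of two nonzero members of $Q$.

*Part II: defining finite relations.* For $a\in R$ let

$$\mathrm{At}(\bar x,d,a)\;:\iff\;\forall v\in\mathbb R^n\,\big(a+v\in R\leftrightarrow\widehat R(\bar x+vd)\big).$$

If $\widehat R(\bar x)$ holds, then $\widehat R(\bar x+vd_p)$ is equivalent to $\bar x(p)+v\in R$. So $\mathrm{At}(\bar x,d_p,a)$ says that $R-a=R-\bar x(p)$, that is, $\bar x(p)-a\in H$.

Given pairs $(a_1,b_1),\dots,(a_k,b_k)$ from $R\times R$, choose distinct paths $p_1,\dots,p_k$ and put $u=\sum_id_{p_i}$. Let $\bar x(p_i)=a_i$ and $\bar y(p_i)=b_i$, and give $\bar x$ and $\bar y$ some value in $R$ at all other paths. Then

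$$\exists d\,\big(d\text{ is some }d_p\;\wedge\;u-d\in Q\;\wedge\;\mathrm{At}(\bar x,d,a)\;\wedge\;\mathrm{At}(\bar y,d,b)\big)$$

defines exactly the given pairs modulo $H$. By Lemma 9.1 the theory is undecidable. □

Thus linear equations and arbitrary finite relations, with algebraic coefficients and entries, can be lifted together. The order $\lambda\le\mu$, the product $\lambda\mu=\nu$ and unrestricted subsumption $\lambda=0\vee\lambda=\mu$ cannot be lifted. For the product, undecidability results on rings of sequences with a shift were known before [11, 20].

Two extensions from the literature on trees are also incompatible with our operations.

**Proposition 9.3** *Let $K$ be an infinite field. The theory of $\mathcal T(K,B_0)$ becomes undecidable on adding either*

1. *a predicate $\mathrm{fin}(x)$ for the trees that are nonzero at only finitely many paths, or*
2. *for infinite FEA, variables $v$ ranging over features, with a predicate for $x.v\ne0$.*

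**Proof.** In both cases we define all finite binary relations on $K$ and apply Lemma 9.1. Let the pairs $(\lambda_i,\mu_i)$, $1\le i\le k$, be given.

1. Regard finite trees as polynomials in noncommuting features, and fix a feature $f$. The product $fx$ is definable as the tree $z$ with $z\backslash f=0$ and $z.f=x$. For a polynomial $y$ in $f$ alone, write $y[\nu]$ for its value at $\nu$. Then

$$y[\nu]=\lambda\iff\exists x\,(\mathrm{fin}(x)\wedge y-\lambda e=fx-\nu x).$$

From left to right this is division by $f-\nu$. From right to left, substitute $\nu$ for $f$ and 0 for the other features.

Choose distinct weights $\nu_i$, put $y_0=\prod_i(f-\nu_i)$, and interpolate so that $y_1[\nu_i]=\lambda_i$ and $y_2[\nu_i]=\mu_i$. The given relation is defined by

$$\exists\nu\,(y_0[\nu]=0\wedge y_1[\nu]=\lambda\wedge y_2[\nu]=\mu).$$

2. Choose distinct features $f_i$. Let $u$, $x$ and $y$ have the weights $1$, $\lambda_i$ and $\mu_i$ at the path $f_i$, and 0 at all other paths. The given relation is defined by

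$$\exists v\,\big(u.v\ne0\wedge(x-\lambda u).v=0\wedge(y-\mu u).v=0\big).\qquad\square$$
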